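\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{A Four Moment Theorem for Market Efficiency under Insider Trading with Dynamic Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
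This paper determines how much of an insider's \emph{dynamic} information stays out of the price when that information is not Gaussian. In a continuous time Kyle market, a risk neutral insider who uses absolutely continuous strategies learns one news item per period. The items are i.i.d.\ with a finite fifth moment, and their sum is paid out at an independent geometric time with mean $1/r$. Gaussian news is fully priced by the end of each period. I show that as $r\to0$, in every equilibrium, the mean square pricing error at the payout is $a)$ of exact order $r^{-1/3}$ if the news is skewed, $b)$ of exact order $\log(1/r)$ if it has zero skewness and nonzero excess kurtosis, and $c)$ bounded if its first four moments are Gaussian. Pricing rules may depend on the whole order history. For skewed news and a fixed payout date $N$, the time average of the mean square error is of order $\sqrt N$ up to a logarithmic factor. The proofs rest on sharp bounds for non-anticipating Gaussian couplings of a random walk.
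\end{abstract}

\section{Introduction}

The models of Kyle \cite{Ky} and Back \cite{Ba} explain how a single piece of private information enters the price. A real insider keeps learning, and the corresponding question is whether the price keeps up with her.

For Gaussian signals the answers in the literature are reassuring. In Back and Pedersen \cite{BP} the price catches up at the terminal date. Danilova \cite{Da} extended this result and found that, for suitable Gaussian information flows, the insider also gives away all she knows at interim dates. Chau and Vayanos \cite{CV} showed that in a stationary market a monopolistic insider reveals her information almost at once, and Caldentey and Stacchetti \cite{CS} obtained a fully revealing regime with a random announcement date. Non-Gaussian diffusion signals are treated in \cite{CCD}, but there the signal is tied to the price dynamics by a time change, so that an explicit bridge is available. To my knowledge, the size of the pricing error has not been determined even when the firm value is a sum of independent good or bad news items.

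In this paper I take the firm value to be a random walk whose steps have an arbitrary law with a finite fifth moment. The value is announced at a geometric time with mean $1/r$, the insider's strategies are absolutely continuous, and pricing rules may be path dependent. With Gaussian steps, the interim revelation found in \cite{Da} occurs in every period. I show that this conclusion is fragile. As $r\to0$, the mean square pricing error at the announcement has the following exact order in every equilibrium.

\begin{center}
\begin{tabular}{lc}
\hline
Law of the news & Mean square error\\
\hline
nonzero skewness & $r^{-1/3}$\\
zero skewness, nonzero excess kurtosis & $\log(1/r)$\\
first four moments Gaussian, law not Gaussian & $1$\\
Gaussian & $0$\\
\hline
\end{tabular}
\end{center}

The unit is the variance of one news item. Thus the insider's backlog of unrevealed news stays bounded if and only if four moments of the news are Gaussian. In the second case I also show that the pricing error develops heavy tails, even if the news is a fair coin toss. Finally, for skewed news and a fixed announcement date $N$, the average mean square error over the trading dates is of order $\sqrt N$ up to a logarithm.

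The starting point is a link with optimal transport, which is due for static information to \cite{BCEL}; see also \cite{DM,CENV}. With dynamic information the transport has to be \emph{causal} in the sense of \cite{La,BBLZ}. The role of causality in Kyle's model is pointed out in \cite{CENV}, and a causal transport problem motivates the Gaussian theory of \cite{ENV}. Causal couplings are described through the conditional law of the source in \cite{BBEZ}, and I construct them in that way too. Two facts used in the reduction, an innovations bound on profit and the independence of an undetectable insider's profit from the pricing rule, also appear in \cite{So} for other models. I prove the form of the reduction that I need. The main contribution is the sharp estimates that follow it.

These estimates differ from those of classical strong approximation. If anticipation is allowed, a random walk with exponential moments can be kept within $O(\log n)$ of a Gaussian walk, whatever its skewness \cite{KMT}. Without anticipation, skewness produces a power law.

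Section 2 describes the market. Section 3 proves the main theorem, Section 4 treats a fixed announcement date, and Section 5 concludes. A martingale inequality is proved in the Appendix.

\section{The Model Setup}

The firm value is the sum of news items $\xi_1,\xi_2,\ldots$, where $\xi_n$ is realized at the start of the period $(n-1,n]$. That is, $Z_0=0$ and
\[
Z_t=\xi_1+\dots+\xi_n,\qquad n-1<t\le n .
\]

\begin{assumption}\label{ass}
The $\xi_n$ are independent copies of a random variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E|\xi|^5<\infty$.
\end{assumption}

This assumption is in force throughout. I write
\[
\kappa_3=\E\xi^3,\qquad \kappa_4=\E\xi^4-3,\qquad \phi(u)=\E e^{iu\xi}.
\]
At a positive integer time $\tau$ the value is announced, the stock pays $Z_\tau$, and the market closes. The time $\tau$ is independent of everything else. It is geometric in Section 3 and constant in Section 4. Prices and strategies are specified for all $t\ge0$ and used until $\tau$. The interest rate is zero, and the following agents trade.

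\begin{itemize}
\item \textit{Noise traders} have cumulative demand $B$, a standard Brownian motion independent of the news.

\item \textit{The insider} sees the news and $B$, and has an independent uniform random variable $\zeta$ with which to randomize. Her filtration is $\cF^I_t=\sigma(\zeta;\,B_s,\,s\le t;\,\xi_n,\,n\le t+1)$. She chooses a position $\theta_t=\int_0^t\alpha_s\,ds$ to maximize
\[
\Pi(\alpha)=\E\int_0^\tau(Z_\tau-P_t)\,d\theta_t=\E\int_0^\tau(Z_t-P_t)\alpha_t\,dt .
\]

\item \textit{Market makers} are competitive and risk neutral. They see only $Y=\theta+B$, whose completed natural filtration is $\cF^Y$, and quote $P_t=H(t,Y)$.
\end{itemize}

\begin{definition}
A pricing rule is a progressively measurable functional $H$ on continuous paths such that $\sup_{t\le n}\|H(t,B)\|_2$ is bounded by a polynomial in $n$.
\end{definition}

\begin{definition}\label{def:adm}
An $\cF^I$-progressive trading rate $\alpha$ is admissible for $H$ if
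\begin{enumerate}
\item $\int_0^n\|\alpha_t\|_2\,dt$ and $\sup_{t\le n}\|H(t,Y)\|_2$ are bounded by a polynomial in $n$;
\item on every bounded interval, the law of $Y$ is absolutely continuous with respect to Wiener measure.
\end{enumerate}
It is inconspicuous if $Y$ is a Brownian motion in its own filtration.
\end{definition}

\begin{remark}
The first condition excludes doubling strategies. The second prevents the insider from exploiting the values of $H$ on a Wiener null set. It holds for inconspicuous strategies, and whenever $\int_0^n\alpha_t^2dt<\infty$ a.s.\ for all $n$ (see \cite[Chapter 7]{LS}).
\end{remark}

\begin{definition}
A pair $(H,\alpha)$ is an equilibrium if $\alpha$ maximizes $\Pi$ among the rates admissible for $H$, and $H(t,Y)=\E[Z_t\mid\cF^Y_t]$ a.s.\ for every $t$.
\end{definition}

Below, $c$ and $C$ denote positive universal constants, while $c_\xi$ and $C_\xi$ may depend on the law of $\xi$. Their values may change from line to line.

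\section{Efficiency at a Random Announcement}

In this section $\PP(\tau=n)=r(1-r)^{n-1}$ for $n\ge1$. I measure the inefficiency of an equilibrium by the mean square price jump at the announcement,
\[
\cE=\E(Z_\tau-P_\tau)^2 .
\]

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds. For every $r\in(0,1)$ there is an inconspicuous equilibrium, and all equilibria give the insider the same expected profit. Write this profit as $1/r-D/2$. There is $r_0>0$, depending only on the law of $\xi$, such that for $r<r_0$ every equilibrium has the following properties.
\begin{enumerate}
\item If $\kappa_3\ne0$, then $\ c|\kappa_3|^{4/3}r^{-1/3}\le\cE\le D\le C|\kappa_3|^{4/3}r^{-1/3}$.
\item If $\kappa_3=0$ and $\kappa_4\neq0$, then $\ c|\kappa_4|\log(1/r)\le\cE\le D\le C|\kappa_4|\log(1/r)$.
\item If $\kappa_3=\kappa_4=0$ and $\xi$ is not Gaussian, then $\ c_\xi\le\cE\le D\le C_\xi$.
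\item If $\xi$ is Gaussian, then $\ \cE=D=0$.
\end{enumerate}
Moreover, in case 2, for any fixed $0<\gamma<\gamma'\le1/50$ and all sufficiently small $r$, every equilibrium satisfies
\begin{equation}\label{tails}
\E\left[(Z_\tau-P_\tau)^2;\ r^{-\gamma}\le|Z_\tau-P_\tau|\le r^{-\gamma'}\right]\ge c(\gamma'-\gamma)|\kappa_4|\log(1/r).
\end{equation}
\end{theorem}

So the unrevealed variance and the profit lost relative to Gaussian news always have the same order. By (\ref{tails}), in case 2 a fixed share of the logarithmic variance comes from announcement surprises of polynomial size. The theorem can also be read at high frequency. If news of variance $r$ arrives every $r$ units of time and the announcement comes at unit rate, the mean square error is $r\cE$. The market then approaches strong form efficiency at the rates $r^{2/3}$, $r\log(1/r)$ and $r$ in the first three cases.

Here is the intuition for the exponent $1/3$. The insider does best when the price is nearly linear in a Gaussian order flow. The skewness of the news must then be carried by the market makers' residual variance, which has to move with the order flow at rate $\kappa_3/3$. A variance cannot be negative. Keeping it positive and of order $R$ requires distortions of the price impact of order $\kappa_3^2/R$. The total loss is of order $R+\kappa_3^4/(rR^2)$, which is smallest when $R^3$ is of order $\kappa_3^4/r$.

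The proof consists of five propositions. They give \textit{a)} a reduction to a coupling problem, \textit{b)} a construction of couplings and the resulting upper bounds, and \textit{c)} two lower bounds.

\begin{definition}
A causal coupling consists of a filtration $(\cG_n)$ and an adapted sequence $(\eta_n)$, on a space carrying the news, such that for every $n$:
\begin{enumerate}
\item $\eta_n$ is standard normal and independent of $\cG_{n-1}$;
\item $(\xi_k)_{k>n}$ is independent of $\cG_n\vee\sigma(\xi_1,\dots,\xi_n)$.
\end{enumerate}
I write $W_n=\eta_1+\dots+\eta_n$ and $\E_n=\E[\,\cdot\mid\cG_n]$, and take $\tau$ independent of the coupling.
\end{definition}

\begin{proposition}\label{reduction}
Let $\tau$ be geometric or constant, and let $D$ be the infimum of $\E(Z_\tau-W_\tau)^2$ over causal couplings. Then an inconspicuous equilibrium exists. In every equilibrium the insider's profit is $\Pi^*=\E\tau-D/2$, and $P_n=\E_nZ_n$ for a causal coupling that attains $D$.
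\end{proposition}

\begin{proof}
In a causal coupling $\E[Z_n\eta_k]=\E[Z_k\eta_k]$ for $k\le n$. Hence
\begin{equation}\label{cov}
\E\sum_{n\le\tau}Z_n\eta_n=\E[Z_\tau W_\tau]=\E\tau-\tfrac12\E(Z_\tau-W_\tau)^2 .
\end{equation}

\textit{I) Profit at rational prices.} Let $\alpha$ be any rate for which $\int_0^n\|\alpha_t\|_2dt$ has polynomial growth. Let $\hat\alpha_t$ and $\hat Z_t$ be progressive versions of the conditional expectations given $\cF^Y_t$. By the innovation theorem \cite[Chapter 7]{LS}, $W_t=Y_t-\int_0^t\hat\alpha_sds$ is an $\cF^Y$-Brownian motion. Up to time $n$, the process $Y$ depends only on $\zeta$, $B$ and $\xi_1,\dots,\xi_n$. Therefore $\cG_n=\cF^Y_n$ and $\eta_n=W_n-W_{n-1}$ form a causal coupling. Since $Z$ is independent of $B$,
\[
\E[Z_n\eta_n]=\int_{n-1}^n\E[Z_t(\alpha_t-\hat\alpha_t)]\,dt=\int_{n-1}^n\E[(Z_t-\hat Z_t)\alpha_t]\,dt ,
\]
and (\ref{cov}) gives
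\begin{equation}\label{rational}
\E\int_0^\tau(Z_t-\hat Z_t)\alpha_t\,dt=\E\tau-\tfrac12\E(Z_\tau-W_\tau)^2\le\Pi^* .
\end{equation}

\textit{II) A strategy that guarantees $\Pi^*$.} The laws of $(\xi_n,\eta_n)_{n\ge1}$ under causal couplings have fixed marginals and are characterized by independence relations. They form a weakly compact set on which the cost is lower semicontinuous, so $D$ is attained. By successive conditional sampling, realize an optimal law with $\eta_n$ a function of $\zeta,\xi_1,\dots,\xi_n$. On $(n-1,n)$ use the Brownian bridge strategy of \cite{Ba},
\[
\alpha^*_t=\frac{W_n-Y^*_t}{n-t}=\eta_n-\int_{n-1}^t\frac{dB_s}{n-s}.
\]
Then $Y^*$ interpolates the Gaussian walk $W$ by independent Brownian bridges, so it is a Brownian motion. Moreover,
\[
\|\alpha^*_t\|_2=(n-t)^{-1/2},\qquad \E[\alpha^*_t\mid\cF^{Y^*}_t]=0,\qquad \E[Z_t\alpha^*_t]=\E[Z_n\eta_n].
\]
Thus $\alpha^*$ is admissible for every pricing rule and, by (\ref{cov}), earns $\Pi^*$ against it. In any equilibrium the profit is therefore at least $\Pi^*$. It also equals the left side of (\ref{rational}). So equality holds there, which proves the assertions about all equilibria.

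\textit{III) Existence.} Choose a pricing rule $H^*$ with $H^*(t,Y^*)=\E[Z_t\mid\cF^{Y^*}_t]$. Let $\alpha$ be admissible for $H^*$, with order flow $Y$. Write $\E[Z_t\mid\cF_t^Y]=H'(t,Y)$, and let $L_t$ be the density of the law of $Y$ on $[0,t]$ with respect to Wiener measure. Consider an insider who tosses an independent coin, and follows $\alpha$ with probability $\varepsilon$ and $\alpha^*$ otherwise. By Bayes' formula, the rational price for her order flow is the functional
\[
H^\varepsilon=\frac{(1-\varepsilon)H^*+\varepsilon L_tH'}{1-\varepsilon+\varepsilon L_t}.
\]
The strategy $\alpha^*$ earns $\Pi^*$ against $H^\varepsilon$. So (\ref{rational}), applied to the mixture, reads
\[
(1-\varepsilon)\Pi^*+\varepsilon\,\E\int_0^\tau\bigl(Z_t-H^\varepsilon(t,Y)\bigr)\alpha_t\,dt\le\Pi^* .
\]
The last expectation is thus at most $\Pi^*$. As $\varepsilon\to0$ we have $H^\varepsilon\to H^*$, with $|H^\varepsilon|\le|H^*|+|H'|$. By Definition \ref{def:adm} and dominated convergence, $\alpha$ earns at most $\Pi^*$ against $H^*$. Hence $(H^*,\alpha^*)$ is an equilibrium.
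\end{proof}

For an optimal coupling put
\[
P_n=\E_nZ_n,\qquad X_n=Z_n-P_n,\qquad e_n=P_n-P_{n-1}-\eta_n .
\]
The $e_n$ are $(\cG_n)$-martingale differences, and $X_n$ is orthogonal to $L^2(\cG_n)$. Therefore
\begin{equation}\label{split}
D=\E X_\tau^2+\E\sum_{n\le\tau}e_n^2 .
\end{equation}
For geometric $\tau$ this gives $\cE\le D$ and $\E e_\tau^2\le rD$.

The next proposition is the source of all the upper bounds. It builds a coupling by prescribing the conditional law of the firm value. That law has a Gaussian component, whose variance $s_n$ absorbs the skewness. The remaining mismatch is absorbed by oscillating corrections, which obey the same bound on \emph{every} path of $W$. Put
\[
b=\frac{\kappa_3}{3}\sqrt{\frac\pi2},\qquad \kappa=\kappa_3^2+|\kappa_4| .
\]

\begin{proposition}\label{construction}
Let $(\eta_n)$ be i.i.d.\ standard normal, with natural filtration $(\cG_n)$. Let $s_0\ge0$ be a constant and let $(d_n)$ be predictable with $|d_n|\le1/2$. Define
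\begin{equation}\label{reservoir}
\lambda_n=\sqrt{1-d_n},\qquad s_n=s_{n-1}+d_n+\frac{b}{\lambda_n}\sgn\eta_n .
\end{equation}
Let $N\ge2$, and let $T\le N$ be a stopping time such that $s_n\ge0$ for all $n\le T$. Then $(\eta_n)$ can be causally coupled with the news so that, for all $n$,
\begin{equation}\label{bound}
\E[(Z_n-W_n)^2;\,n\le T]\le C\Bigl(s_0+\E[s_n;\,n\le T]+\E\sum_{k\le n\wedge T}d_k^2+\kappa\log N\Bigr)+C_\xi .
\end{equation}
\end{proposition}

\begin{proof}
Write $\hat\mu(u)=\int e^{iuz}\mu(dz)$ and $M_n=\sum_{k\le n}\lambda_k\eta_k$. Define
\[
\Phi_n(u)=\exp\Bigl(iu\lambda_n\eta_n-\frac{u^2}2(s_n-s_{n-1})\Bigr),\qquad
Q_n(u,p)=\E_{n-1}\bigl[\Phi_n(u)e^{-ip\lambda_n\eta_n}\bigr].
\]
Here $Q_n$ is a deterministic smooth function of $(u,p,d_n)$, so its expansions at the origin are uniform in $n$ and in the path. Direct computation gives
\begin{align}
\log Q_n(u,p)&=-\tfrac12\lambda_n^2(u-p)^2-\tfrac12d_nu^2+O(|u|^3+|p|^3),\label{Q1}\\
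Q_n(u,0)&=1-\frac{u^2}{2}+\frac{\kappa_3}{6}(iu)^3+\frac{1+b^2/\lambda_n^2}{8}u^4+O(|u|^5).\label{Q2}
\end{align}
Let $\Delta_n=\phi-Q_n(\cdot,0)$. By (\ref{Q2}), $\Delta_n$ and its first three derivatives vanish at $0$, and $|\Delta_n^{(4)}(0)|\le2\kappa$. Also $|\Delta_n^{(5)}|\le C_\xi$ near $0$.

\textit{I) The corrections.} I use a dyadic partition of the frequencies. Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $x_0$ be large, depending only on the law of $\xi$. Let $x_*$ be the first of $x_0,2x_0,4x_0,\ldots$ with $x_*^2\ge N$. A \emph{band} consists of a scale $x$, a cutoff $\psi$ and a frequency $p$. Each scale $x=2^jx_0<x_*$ has the two bands
\[
\psi(u)=\bigl(\chi(xu)-\chi(2xu)\bigr)1_{\{\pm u>0\}},\qquad p=\pm\frac1{2x}.
\]
The last band has $x=x_*$, $\psi(u)=\chi(x_*u)$ and $p=0$. There are at most $C\log N$ bands, and their cutoffs add up to $1$ on $|u|\le1/x_0$.

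For each band set $A_0=0$ and, for $n\le N$,
\begin{equation}\label{recursion}
A_n(u)=e^{-ip\lambda_n\eta_n}\,\frac{\phi(u)A_{n-1}(u)+\psi(u)\Delta_n(u)}{Q_n(u,p)},
\end{equation}
with $A_n=0$ off the support of $\psi$. Then $\E_{n-1}[\Phi_nA_n]=\phi A_{n-1}+\psi\Delta_n$. Let $\hat\rho_n$ be the sum of $A_n$ over all bands. Summing these identities gives
\begin{equation}\label{consistent}
\E_{n-1}\bigl[\Phi_n(1+\hat\rho_n)\bigr]=\phi\,(1+\hat\rho_{n-1})\qquad\text{for }|u|\le1/x_0 .
\end{equation}
Also $\hat\rho_n(0)=0$, and $\hat\rho_n(-u)$ is the complex conjugate of $\hat\rho_n(u)$.

\textit{II) A deterministic envelope.} For a given band, let $\|h\|$ be the supremum of $x^{-j}|h^{(j)}(u)|$ over $0\le j\le4$ and over the support of $\psi$. This support lies in $|u|\le2/x$. Note that $\|h_1h_2\|\le C\|h_1\|\|h_2\|$. Put $\varepsilon_x=C\kappa+C_\xi/x$. The properties of $\Delta_k$ give $\|\psi\Delta_k/\phi\|\le\varepsilon_xx^{-4}$.

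Let $L_n=\log(Q_n(\cdot,p)/\phi)$. By (\ref{Q1}) and Taylor's formula,
\[
\bigl\|L_n-\tfrac12\lambda_n^2\,p(2u-p)\bigr\|\le C_\xi x^{-3}.
\]
If $p\ne0$, then $p(2u-p)\ge p^2$ on the support of $\psi$. Since $\lambda_n^2\ge1/2$, for $x_0$ large we obtain
\[
\|L_n\|\le Cx^{-2}\ \text{ in every band},\qquad \operatorname{Re}L_n\ge\frac1{20x^2}\ \text{ if }p\ne0 .
\]
Consequently, with $m=n-k+1$,
\[
\bigl\|e^{-L_k-\dots-L_n}\bigr\|\le C(1+m/x^2)^4e^{-m/(20x^2)}.
\]
This also holds in the last band, because there $m\le N\le x^2$. The solution of (\ref{recursion}) is
\[
A_n=\sum_{k=1}^ne^{-ip(M_n-M_{k-1})}\,\frac{\psi\Delta_k}{\phi}\,e^{-L_k-\dots-L_n}.
\]
The first factor has modulus one and does not depend on $u$. Hence $\|A_n\|\le C\varepsilon_xx^{-2}$ on every path. Fourier inversion, with four integrations by parts, shows that $\hat\rho_n$ is the transform of a real function $\rho_n$ satisfying
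\[
|\rho_n(z)|\le G(z):=C\sum_{\text{bands}}\varepsilon_x\,x^{-3}(1+|z|/x)^{-4}.
\]
Choose $x_0$ so large that $\int G\le C\sum\varepsilon_xx^{-2}\le1/2$. We also have
\[
\int z^2G(z)\,dz\le C\sum\varepsilon_x\le C\kappa\log N+C_\xi .
\]

\textit{III) Positivity.} Let $g$ be the probability density proportional to $z^{-4}\sin^4(z/(4x_0))$. It has finite variance, and $\hat g$ vanishes for $|u|\ge1/x_0$. Form the geometric series of convolutions
\[
\nu=\Bigl(1-\int G\Bigr)\sum_{m\ge0}g*G^{*m}.
\]
This is a symmetric probability density with $G*\nu\le\nu$. Its variance is
\[
\int z^2g+\frac{\int z^2G}{1-\int G}\le C\kappa\log N+C_\xi .
\]
It follows that $\nu+\nu*\rho_n$ is a probability density bounded by $2\nu$. For $n\le T$ define the probability measure
\[
\mu_n=(\nu+\nu*\rho_n)*\mathcal N(M_n,s_n).
\]
Since $\hat\nu$ vanishes for $|u|\ge1/x_0$, identity (\ref{consistent}) says that
\begin{equation}\label{filter}
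\E_{n-1}\mu_n=\mu_{n-1}*\mathrm{Law}(\xi)\qquad\text{on }\{n\le T\}.
\end{equation}

\textit{IV) The coupling.} Take $U\sim\mu_0$ independent of the news. I generate the $\eta_n$ successively so that, on $\{n\le T\}$, the conditional law of $U+Z_n$ given $\cG_n$ is $\mu_n$. Suppose that this has been done up to $n-1$, and that $T\ge n$. Given $\cG_{n-1}$, consider the law of a pair $(\eta,z)$ in which $\eta$ is standard normal and $z$ has law $\mu_n$, evaluated at $\eta_n=\eta$. By (\ref{filter}), its second marginal is the conditional law of $U+Z_n$. Draw $\eta_n$, with fresh randomness, from the conditional law of $\eta$ given $z=U+Z_n$. Then $(\eta_n,U+Z_n)$ has the law of the pair, which completes the induction. After $T$, use fresh normal variables. No future news is used, so the coupling is causal.

Finally, write $Z_n-W_n=(U+Z_n-M_n)+(M_n-W_n)-U$. On $\{n\le T\}$ the conditional second moment of the first term is at most $2\int z^2\nu+s_n$. The second term is controlled by
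\[
\E(M_{n\wedge T}-W_{n\wedge T})^2=\E\sum_{k\le n\wedge T}(\lambda_k-1)^2\le\E\sum_{k\le n\wedge T}d_k^2 .
\]
As $\E U^2=\int z^2\nu+s_0$, this proves (\ref{bound}).
\end{proof}

It remains to choose the drift $d_n$.

\begin{proposition}\label{upper}
The upper bounds on $D$ in Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
For Gaussian news take $\eta_n=\xi_n$. Otherwise let $N=\lceil r^{-2}\rceil$. In any coupling $\E(Z_n-W_n)^4\le C_\xi n^2$, so
\begin{equation}\label{after}
\E[(Z_\tau-W_\tau)^2;\,\tau>T]\le C_\xi\,r^{-1}\PP(\tau>T)^{1/2}.
\end{equation}
If $\kappa_3=0$, take $d_n=s_n=0$ and $T=N$. Since $\PP(\tau>N)\le e^{-1/r}$, (\ref{bound}) and (\ref{after}) give $D\le C|\kappa_4|\log(1/r)+C_\xi$. This covers cases 2 and 3.

Let $\kappa_3\ne0$. Put $s_0=R=|b|^{4/3}r^{-1/3}$, let $T$ be the first $n$ with $s_n<\sqrt R$, capped at $N$, and take
\[
d_n=16b^2\Bigl(\frac1{s_{n-1}}-\frac1R\Bigr)1_{\{n\le T\}}.
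\]
As $r\to0$, both $d_n$ and $(s_n-s_{n-1})/s_{n-1}$ tend to zero uniformly on $\{n\le T\}$. In particular, Proposition \ref{construction} applies for small $r$.

Let $y_n=s_n/R$ and $F(y)=y^2+y^{-14}$. For small $r$, on $\{n\le T\}$ and with $y=y_{n-1}$, Taylor's formula gives
\begin{align*}
\E_{n-1}F(y_n)-F(y)&\le\frac{b^2}{R^2}\bigl[16(y^{-1}-1)F'(y)+F''(y)\bigr]\\
&=\frac{b^2}{R^2}\bigl[34-32y+224y^{-15}-14y^{-16}\bigr]\le\frac{b^2}{R^2}\bigl[C-y-y^{-2}\bigr].
\end{align*}
Sum up to $\tau\wedge T$. Since $F(y_0)=2$ and $b^2/(rR^2)\to\infty$,
\[
\E F(y_{\tau\wedge T})\le\frac{Cb^2}{rR^2},\qquad \E\sum_{n\le\tau\wedge T}\bigl(y_{n-1}+y_{n-1}^{-2}\bigr)\le\frac Cr .
\]
The second bound and $\PP(\tau=n)=r\PP(\tau\ge n)$ yield
\[
\E[s_\tau;\,\tau\le T]=r\,\E\sum_{n\le\tau\wedge T}s_n\le CR,\qquad
\E\sum_{n\le\tau\wedge T}d_n^2\le\frac{Cb^4}{rR^2}=CR .
\]
Since $F(y)\ge R^7$ for $y<R^{-1/2}$, the first bound yields
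\[
\PP(\tau>T)\le e^{-1/r}+Cb^2r^{-1}R^{-9}\le C_\xi r^2 .
\]
By (\ref{bound}) and (\ref{after}), $D\le CR+C_\xi\log(1/r)$, as required.
\end{proof}

For the lower bounds I will use repeatedly that, for nonnegative numbers $h_n$,
\begin{equation}\label{shift}
\E h_{\tau+j}\le(1-r)^{-j}\,\E h_\tau\le2\,\E h_\tau,\qquad 0\le j\le\frac1{2r}.
\end{equation}

\begin{proposition}\label{lower3}
The lower bounds on $\cE$ in cases 1 and 3 of Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
In an optimal coupling, take characteristic functions in the identity
\[
X_n+(Z_{n+l}-Z_n)=(P_{n+l}-P_n)+X_{n+l}.
\]
The two terms on the left are independent, and $|\E_ke^{iuX_k}-1|\le\frac12u^2\E_kX_k^2$ for every $k$. Replacing the increment of $P$ by that of $W$, we obtain
\begin{equation}\label{window}
\bigl|\phi(u)^l-e^{-lu^2/2}\bigr|\le\frac{u^2}2\bigl(\E X_n^2+\E X_{n+l}^2\bigr)+|u|\Bigl(\sum_{k=n+1}^{n+l}\E e_k^2\Bigr)^{1/2}.
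\end{equation}
Average over $n$ with the law of $\tau$. By (\ref{split}), (\ref{shift}) and Jensen's inequality, for $l\le1/(2r)$,
\begin{equation}\label{averaged}
\bigl|\phi(u)^l-e^{-lu^2/2}\bigr|\le2u^2\cE+|u|\sqrt{2lrD}.
\end{equation}
In case 3, take $l=1$ and any $u$ with $\phi(u)\ne e^{-u^2/2}$. Since $rD\to0$, we get $\cE\ge c_\xi$.

In case 1, take $u=l^{-1/2}$. The left side of (\ref{averaged}) is $|\kappa_3|/(6\sqrt{el})+O(1/l)$, which exceeds $|\kappa_3|/(10\sqrt l)$ for large $l$. Hence
\begin{equation}\label{tradeoff}
\cE\ge\frac{|\kappa_3|\sqrt l}{20}-l\sqrt{rD}.
\end{equation}
By Proposition \ref{upper}, $\sqrt{rD}\le C|\kappa_3|^{2/3}r^{1/3}$. The choice $l=\lfloor\delta^2|\kappa_3|^{2/3}r^{-2/3}\rfloor$, with a small universal $\delta$, gives $\cE\ge c|\kappa_3|^{4/3}r^{-1/3}$.
\end{proof}

Case 2 needs a different argument, because (\ref{averaged}) then gives only a constant. I will show that each of logarithmically many scales carries a variance of order $|\kappa_4|$. The tool is the following variant of Burkholder's weak type inequality for the square function \cite{Bu}. Given a window length $l$, write
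\[
\osc_m(S)=\max_{m\le n\le m+l}\E_m|S_n-S_m| .
\]

\begin{lemma}\label{weak}
Let $S_n\ge0$, $0\le n\le Kl$, be adapted and integrable, with $\E_nS_{n+1}\le S_n+\beta_n$ and $\beta_n\ge0$. Put $\mu(S)=\E S_0+\sum_n\E\beta_n$. Then for all $y>0$,
\[
\frac1K\sum_{k=0}^{K-1}\PP\bigl(\osc_{kl}(S)>y\bigr)\le\frac{C\mu(S)}{y\sqrt K}.
\]
\end{lemma}

The proof is in Appendix A.

\begin{proposition}\label{lower4}
Suppose that $\kappa_3=0$ and $\kappa_4\neq0$, and fix $\gamma\in(0,1/50)$. For all sufficiently small $r$, every optimal coupling and every power of two $a\in[r^{-\gamma},r^{-1/50}]$ satisfy
\begin{equation}\label{scale}
\E\Bigl[X_\tau^2\min\bigl\{|X_\tau|/a,\ (a/|X_\tau|)^{1/4}\bigr\}\Bigr]\ge c|\kappa_4| .
\end{equation}
\end{proposition}

\begin{proof}
Let $\omega_a(x)=\min\{|x|^3/a,\,a|x|\}$ and $w(a)=\E\,\omega_a(X_\tau)$. Summing geometric series gives
\[
\sum_{i\ge0}2^{-i/4}\omega_{2^ia}(x)\le Cx^2\min\{|x|/a,\,(a/|x|)^{1/4}\}.
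\]
So it suffices to prove that
\begin{equation}\label{goal}
|\kappa_4|\le C\sum_{i\ge0}2^{-i/4}w(2^ia)+o(1),
\end{equation}
where $o(1)$ tends to zero with $r$, uniformly in $a$ and in the coupling.

Keeping $w$ and $\cE$ as they are, move the origin of time to $\tau$. Thus $Z_n,P_n,X_n,\eta_n,e_n$ now denote the values at time $\tau+n$, and $\tau$ is included in the shifted filtration. As $\tau$ is independent of the coupling, the independence and martingale properties are preserved. Only times $n\le r^{-1/2}$ will occur. For these, Proposition \ref{upper}, (\ref{split}) and (\ref{shift}) give, for small $r$ and all $a'>0$,
\begin{equation}\label{apriori}
\E\,\omega_{a'}(X_n)\le2w(a'),\qquad \E X_n^2\le2\cE\le C_\xi\log(1/r),\qquad \|e_n\|_2\le r^{1/3}.
\end{equation}
Put $v_n=\E_nX_n^2$ and $\cA h(z)=\E h(z+\xi)-h(z)$. For a $C^1$ function $h$, which may depend on the past, put
\[
J_n(h)=\E_nh(Z_n)-h(P_n)=\E_n\bigl[h(P_n+X_n)-h(P_n)-h'(P_n)X_n\bigr].
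\]
Fix a smooth $f_*\ge0$, supported in $[-1,1]$, with $f_*''(0)=\sgn\kappa_4$. One function is fixed for each sign, so constants depending on $f_*$ are universal. Fix an integer $M\ge16\|f_*''\|_\infty^2$ and a power of two $M'$ with $M'^2\ge512M$. Let $l=Ma^2$ and $a_i=2^iM'a$.

\textit{I) Kurtosis makes the truncated variance oscillate.} Consider a window $[m,m+l]$. Let $T$ be the first $n\ge m$ with $|P_n-P_m|>a$. Let $q$ be a convex $C^1$ function with $q''=2$ on $[P_m-a_0,P_m+a_0]$ and $q''=0$ elsewhere, and put $V_n=J_n(q)$. Write $\Err$ for any nonnegative $\cG_m$-measurable variable with expectation at most $Cw(a)+o(1)$. I claim that
\begin{equation}\label{oscillates}
|\kappa_4|\le C\max_{m\le n\le m+l}\E_m\bigl[|V_n-V_m|;\,n<T\bigr]+\Err .
\end{equation}

Let $f(z)=a^2f_*((z-P_m)/a)$, so that $|f^{(k)}|\le Ca^{2-k}$ for $k\le5$. For $h=f$ and for $h=a^2f''$ we have
\begin{equation}\label{taylor}
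\bigl|J_n(h)-\tfrac12h''(P_n)V_n\bigr|\le C\,\E_n\omega_a(X_n),\qquad m\le n<T .
\end{equation}
Indeed, when $|X_n|\le a$ the integrand defining $V_n$ equals $X_n^2$, and Taylor's formula applies. When $|X_n|>a$, both integrands are at most $Ca|X_n|$ in absolute value.

Let $\cA_0$ be the operator $\cA$ with a standard normal variable in place of $\xi$. Since $P_{n+1}=P_n+\eta_{n+1}+e_{n+1}$,
\[
\E_nJ_{n+1}(f)-J_n(f)=J_n(\cA f)+(\cA-\cA_0)f(P_n)+O(a\,\E_n|e_{n+1}|).
\]
Taylor's formula and $\kappa_3=0$ give
\[
\Bigl|(\cA-\cA_0)f-\frac{\kappa_4}{24}f^{(4)}\Bigr|\le C_\xi a^{-3},\qquad \bigl|(\cA f-\tfrac12f'')''\bigr|\le C_\xi a^{-3}.
\]
Together with (\ref{taylor}), this shows that for $m\le n<T$,
\begin{equation}\label{step}
\E_nJ_{n+1}(f)-J_n(f)=\tfrac14f^{(4)}(P_n)\bigl(V_n+\kappa_4/6\bigr)
\end{equation}
up to an error of at most
\[
Ca^{-2}\E_n\omega_a(X_n)+C_\xi a^{-3}(1+v_n)+Ca\,\E_n|e_{n+1}| .
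\]
By (\ref{apriori}), $l$ such errors have total expectation at most $Cw(a)+o(1)$.

Let $\sum'$ denote the sum over $m\le n<\min(T,m+l)$. For an adapted process $U$ define
\[
\Lambda(U)=\E_m\bigl[f''(P_{m+l})U_{m+l};\,T>m+l\bigr]-f''(P_m)U_m-\tfrac12\E_m{\sum}'f^{(4)}(P_n)U_n .
\]
Sum (\ref{step}) up to $\min(T,m+l)$. On $\{T\le m+l\}$ we have $f(P_T)=0$, so $J_T(f)\ge0$ and this term can be dropped. Applying (\ref{taylor}) at the times $m$ and $m+l$, we get
\begin{equation}\label{LV}
\Lambda(V)\le\frac{\kappa_4}{12}\,\E_m{\sum}'f^{(4)}(P_n)+\Err .
\end{equation}
Summing instead the conditional increments of $f''(P_n)$, and using $f''(P_T)=0$, gives
\[
|\Lambda(1)|\le Ca^{-1}\Bigl(1+\E_m\sum_{n=m+1}^{m+l}|e_n|\Bigr).
\]
We have $0\le V_m\le\min\{v_m,\,4a_0\E_m|X_m|\}$. So (\ref{apriori}) and the Cauchy--Schwarz inequality show that both $|\Lambda(1)|$ and $V_m|\Lambda(1)|$ have expectation $o(1)$. Moreover, comparing $P$ with $W$,
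\[
\PP(T>m+l\mid\cG_m)\le\frac2{\sqrt M}+a^{-1}\E_m\sum_{n=m+1}^{m+l}|e_n| .
\]
By the choice of $M$, and since $f''(P_m)=\sgn\kappa_4$,
\[
\frac{\kappa_4}2\,\E_m{\sum}'f^{(4)}(P_n)=\kappa_4\Bigl(\E_m[f''(P_{m+l});\,T>m+l]-f''(P_m)-\Lambda(1)\Bigr)\le-\frac{|\kappa_4|}2+\Err .
\]
Thus (\ref{LV}) gives $\Lambda(V-V_m)\le-|\kappa_4|/12+\Err$. Since $|f''|$ and $l|f^{(4)}|$ are bounded by $C$, (\ref{oscillates}) follows.

\textit{II) Oscillation requires variance at nearby scales.} Let $2^j$ be the largest power of two not exceeding $r^{-1/50}$. Consider the $2^j$ windows that start at $m=0,l,2l,\ldots$. Their total length is at most $Mr^{-3/50}$. For $0\le i\le j$, group them into consecutive blocks of level $i$, each made of $2^i$ windows.

For a given window, let $z_i$ be the price at the start of its block of level $i$. Put $I_i=[z_i-a_i,z_i+a_i]$ and $I_{j+1}=\mathbb R$. Call the window \emph{good} if, for every $i\le j$, the price has stayed within $a_i/8$ of $z_i$ from the start of that block until the start $m$ of the window. This event is in $\cG_m$. The increments of $P$ have variance at most $2$, so by Kolmogorov's inequality it fails with probability at most
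\[
\sum_{i\ge0}\frac{128\cdot2^il}{a_i^2}\le\frac12 .
\]

Let $q_i$ be the convex $C^1$ function that vanishes on $I_i$ and has $q_i''=2\cdot1_{I_{i+1}\setminus I_i}$. It is known at the start of the block of level $i$. On the closed time interval of that block, let $S^i_n=\E_nq_i(Z_n)$ before the first time that $|P_n-z_i|>a_i/4$, and $S^i_n=0$ from that time on.

In a good window the intervals $I_i$ are nested, so $q+\sum_iq_i$ differs from $z^2$ by an affine function. In addition, for $n<T$ in the window, the price has stayed within $a_i/8+a\le a_i/4$ of each $z_i$. For such $n$ we therefore have $V_n=v_n-\sum_iS^i_n$. By (\ref{oscillates}), in a good window,
\begin{equation}\label{good}
|\kappa_4|\le C\osc_m(v)+C\sum_{i=0}^j\osc_m(S^i)+\Err .
\end{equation}

I now bound the quantities $\mu$ of Lemma \ref{weak}. We have $0\le\cA q_i\le1$. If $|P_n-z_i|\le a_i/4$ and $|X_n|\le a_i/2$, then
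\[
\cA q_i(Z_n)\le\E[\xi^2;\,|\xi|>a_i/4]\le C_\xi a_i^{-3}.
\]
Setting a nonnegative process to zero can only lower it. So for $S^i$ we may take
\[
\beta_n=8a_i^{-2}\,\E_n\omega_{a_i}(X_n)+C_\xi a_i^{-3}.
\]
The block has length $2^il\le a_i^2$. For its initial value, note that $q_i(z_i+x)\le8\omega_{a_i}(x)$ if $i<j$, while $q_j(z_j+x)\le x^2$. Hence, on each block,
\[
\mu(S^i)\le Cw(a_i)+C_\xi/a\quad(i<j),\qquad \mu(S^j)\le C\cE+C_\xi/a .
\]
Finally,
\[
\E_nv_{n+1}-v_n=1-\E_n(\eta_{n+1}+e_{n+1})^2\le2\E_n|\eta_{n+1}e_{n+1}| ,
\]
so $\mu(v)\le2\cE+o(1)$ over all $2^j$ windows.

By (\ref{good}), in a good window either $\Err>c|\kappa_4|$, or $\osc_m(v)>c|\kappa_4|$, or $\osc_m(S^i)>c2^{-i/4}|\kappa_4|$ for some $i$. Average the probabilities of these events over the windows. Use Markov's inequality for the first, Lemma \ref{weak} with $K=2^j$ for the second, and Lemma \ref{weak} with $K=2^i$ on each block for the rest. The result is
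\[
\frac12\le\frac{C}{|\kappa_4|}\Bigl(w(a)+\sum_{i<j}2^{-i/4}w(a_i)+2^{-j/4}\cE+o(1)\Bigr).
\]
Since $2^{-j/4}\cE=o(1)$, this is (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In view of Propositions \ref{reduction}, \ref{upper} and \ref{lower3}, only (\ref{tails}) remains, since it implies the lower bound in case 2. Sum (\ref{scale}) over the powers of two $a=r^{-t}$ with $t$ in the middle third of $[\gamma,\gamma']$. For small $r$ there are at least $c(\gamma'-\gamma)\log(1/r)$ of them. The sum of the weights $\min\{|x|/a,(a/|x|)^{1/4}\}$ is at most $C$ for every $x$. When $|x|\notin[r^{-\gamma},r^{-\gamma'}]$ it is at most $Cr^{(\gamma'-\gamma)/12}$. As $\cE\le C_\xi\log(1/r)$, these values of $X_\tau$ contribute $o(1)$, and (\ref{tails}) follows.
\end{proof}

The argument has a purely probabilistic consequence.

\begin{corollary}
Under Assumption \ref{ass}, a causal coupling with $\sup_n\E(Z_n-W_n)^2<\infty$ exists if and only if $\kappa_3=\kappa_4=0$.
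\end{corollary}

\begin{proof}
Such a coupling keeps $D$ bounded as $r\to0$, so necessity follows from Theorem \ref{main}. For sufficiency, apply Proposition \ref{construction} with $d_n=s_n=0$ and $T=N$, and take a weak limit point as $N\to\infty$.
\end{proof}

\section{A Fixed Announcement Date}

The effect of skewness does not depend on the announcement being a surprise. In this section its date is known in advance, as in \cite{Da}, and I consider the pricing error at the interim dates.

\begin{theorem}\label{fixed}
Suppose that Assumption \ref{ass} holds, that $\kappa_3\ne0$, and that $\tau=N$ is constant. Then an equilibrium exists, and for all sufficiently large $N$ every equilibrium satisfies
\[
c_\xi\frac{\sqrt N}{\log N}\le\frac1N\sum_{n=1}^N\E(Z_n-P_n)^2\le C_\xi\sqrt N\log N .
\]
\end{theorem}

For Gaussian news $D=0$, and every term of this sum vanishes.

\begin{proof}
Existence is part of Proposition \ref{reduction}. I first show that $D\le C_\xi\log^2N$. Put
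\[
\ell=\lceil48^2b^2\log N\rceil,\quad h_n=N-n+\ell,\quad t_n=\min(n,N-n)+\ell,\quad m_n=8|b|\sqrt{t_n\log N}.
\]
In (\ref{reservoir}) take $s_0=2m_0$ and write $y_n=s_n-2m_n$. Let $T$ be the first $n$ with $|y_n|>m_n$, capped at $N$, and choose
\[
d_n=\Bigl(2(m_n-m_{n-1})-\frac{y_{n-1}}{h_{n-1}}\Bigr)1_{\{n\le T\}} .
\]
Then $|d_n|\le24|b|\sqrt{\log N/t_{n-1}}\le1/2$, and so $\sum d_n^2\le C_\xi\log^2N$. For $n\le T$ we have $m_{n-1}\le s_{n-1}\le3m_{n-1}$, and the increments of $s$ are bounded by $C_\xi$. Hence, for large $N$, $s_n\ge0$ for all $n\le T$. Also $s_0\le C_\xi\log N$, and $s_N\le C_\xi\log N$ on $\{T=N\}$.

Up to $T$, the process $y_n/h_n$ is a martingale with increments bounded by $2|b|/h_n$. Since $h_n^2\sum_{k\le n}h_k^{-2}\le2t_n$, the Azuma--Hoeffding inequality gives, for $n<N$,
\[
\PP(T=n)\le2\exp\Bigl(-\frac{m_n^2}{16b^2t_n}\Bigr)=2N^{-4}.
\]
As in (\ref{after}), the event $\{T<N\}$ contributes at most $C_\xi$ to $\E(Z_N-W_N)^2$. Proposition \ref{construction} now gives $D\le C_\xi\log^2N$.

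In any equilibrium, (\ref{split}) implies $\|W_n-P_n\|_2\le\sqrt D$ for $n\le N$. Therefore
\[
\E X_n^2=\E W_n^2-\E P_n^2\le2\sqrt{nD},
\]
which is the upper bound. For the lower bound, let $l\le N/2$ and average (\ref{window}) uniformly over $0\le n\le N-l$. This gives (\ref{averaged}), and hence (\ref{tradeoff}), with $1/N$ in place of $r$ and the time average in place of $\cE$. Take $l=\lfloor\delta^2N/\log^2N\rfloor$, where $\delta>0$ is small and depends on the law of $\xi$.
\end{proof}

\section{Conclusion}

For a random walk firm value with a finite fifth moment and a geometric announcement date, two cumulants of the news decide how fast the insider's backlog grows with the expected time to the announcement. It grows like the cube root of that time under skewness and like its logarithm under excess kurtosis alone. Otherwise it stays bounded. These orders hold in every equilibrium as defined in Section 2, whatever the form of the pricing rule.

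Several questions are left open. I have not shown that $r^{1/3}\cE$ and $\cE/\log(1/r)$ converge in cases 1 and 2, and I expect that the logarithms in Theorem \ref{fixed} can be removed. It would also be of interest to allow news that arrives as a L\'evy process, several assets, and the semimartingale strategies considered in \cite{Da}.

\appendix
\section{Proof of Lemma \ref{weak}}

Write $\mu=\mu(S)$, and let $S=S_0+M+A$ be the Doob decomposition. The positive increments of $A$ have total expectation at most $\sum\E\beta_n$. Since $S\ge0$, the negative ones have total expected size at most $\mu$. Hence
\[
\E\sum_n|A_{n+1}-A_n|\le2\mu,\qquad \E S_{Kl}\le\mu,\qquad \E|M_{Kl}|\le4\mu .
\]
Let $\delta_k=M_{(k+1)l}-M_{kl}$ and $h_k=\E_{kl}|\delta_k|$. Then
\[
\osc_{kl}(S)\le h_k+\E_{kl}\sum_{kl\le n<(k+1)l}|A_{n+1}-A_n| .
\]
By Markov's inequality, the probabilities that the second term exceeds $y/2$ add up to at most $4\mu/y$. It remains to bound $\sum_k\PP(h_k>y/2)$.

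Define the martingale
\[
\Gamma_j=\sum_{k<j}1_{\{h_k>y/2\}}\bigl(\sgn\delta_k-\E_{kl}\sgn\delta_k\bigr).
\]
Let $\rho$ be the first $j$ with $|\Gamma_j|\ge\sqrt K$, capped at $K$. Let $H$ be the number of $k<\rho$ with $h_k>y/2$. The increments of $\Gamma$ are bounded by $2$, so
\[
\frac y2\,\E H\le\E\sum_{k<\rho}(\Gamma_{k+1}-\Gamma_k)\delta_k=\E[\Gamma_\rho M_{Kl}]\le4\mu(\sqrt K+2).
\]
The conditional variance of $\sgn\delta_k$ is at most one, so $K\,\PP(\rho<K)\le\E\Gamma_\rho^2\le\E H$. Therefore
\[
\sum_{k<K}\PP(h_k>y/2)\le\E H+K\,\PP(\rho<K)\le2\,\E H\le\frac{48\mu\sqrt K}{y},
\]
which proves the lemma. \qed

\end{document}
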